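\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{tikz}
\usetikzlibrary{shapes.geometric}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ego}{\mathsf{ego}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\Sol}{\mathbb{S}}
\newcommand{\pt}[1]{\langle #1 \rangle}
\newcommand{\mypara}[1]{\smallskip\noindent{\bf #1.}}

\begin{document}

\title{Entropy Matching in Acyclic Stochastic Games: A Counterexample and a Short Completeness Proof for a Corrected Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic reactive control improvisation asks for a policy in a finite acyclic stochastic game that guarantees both a probability of success and an amount of causal entropy. Vazquez-Chanlatte, Junges, Fremont and Seshia state that a one-parameter family, the entropy matching policies, solves every realizable instance. We show that this is false for the family they define, already in a deterministic game with one adversarial choice. We then correct the rule that selects the entropy to be matched, and prove that the corrected family solves every realizable instance on every finite acyclic stochastic game. The proof is short and self-contained. It uses the strict concavity of entropy, a supporting line in the plane, and Gibbs' inequality.
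\end{abstract}

\section{Introduction}
A controller used for testing or patrolling should complete its task and also be hard to predict. \emph{Entropic Reactive Control Improvisation} (ERCI), introduced by Vazquez-Chanlatte, Junges, Fremont and Seshia~\cite{erci}, expresses these demands as two thresholds in a stochastic game (SG). Whatever the environment $\env$ does, the controller $\ego$ must reach a target with probability at least $\mathbf p$, and its actions must have causal entropy at least $\mathbf h$.

In a Markov decision process (MDP), the optimal trade-offs are attained by softmax policies indexed by one number, the \emph{rationality}~\cite{ziebart,specinf}. The main theorem of~\cite{erci} extends this picture to games. An \emph{entropy matching} policy plays a softmax and, after a move of $\env$, resets its rationality so as to deliver the entropy it had planned. The theorem, stated in Sec.~VI of~\cite{erci} with a proof sketch in Sec.~X-B, says that these policies are \emph{complete}: they meet every pair of thresholds that any policy meets.

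That statement cannot be proved as it stands. The policies of~\cite{erci} plan for the action of $\env$ that minimizes entropy, but a different action may minimize the probability of success, and the plan must account for both.

\mypara{Contributions}
We give a counterexample to the published statement (Prop.~\ref{prop:counter}). We then change the entropy that is planned at $\env$-states, which allows the rationality to fall as well as rise. For this corrected family we prove the full conclusion of~\cite{erci}: on every finite acyclic SG, every achievable point is guaranteed by a single member of the family (Thm.~\ref{thm:main}). We also give a condition under which the correction changes nothing (Prop.~\ref{prop:agree}).

The proof needs less than the sketch in~\cite{erci}, the only earlier argument we know. It does not reduce to MDPs or use the theory of maximum causal entropy policies. It constructs no adversary, and it needs neither continuity nor monotonicity in the rationality.

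\mypara{Overview}
Sec.~\ref{sec:example} introduces the counterexample and Sec.~\ref{sec:problem} fixes the definitions. Sec.~\ref{sec:geometry} states two geometric facts, from which Sec.~\ref{sec:sg} obtains completeness. Sec.~\ref{sec:related} discusses earlier work. All proofs are in Sec.~\ref{sec:proofs}.

\section{Motivating Example}\label{sec:example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  e/.style={circle,draw,inner sep=2pt},
  a/.style={diamond,draw,inner sep=1pt},
  l/.style={align=center,font=\footnotesize}]
\node[e] (s0) at (0.6,0) {$s_0$};
\node[a] (s2) at (-1.3,-0.8) {$s_2$};
\node[e] (s3) at (-2.6,-1.8) {$s_3$};
\node[e] (s4) at (0,-1.8) {$s_4$};
\node[e] (s1) at (2.6,-1.8) {$s_1$};
\draw[->] (0.6,0.65) -- (s0);
\draw[->] (s0) -- (s2);
\draw[->] (s0) -- (s1);
\draw[->] (s2) -- (s3);
\draw[->] (s2) -- (s4);
\node[l] at (-2.6,-2.55) {4 winning\\4 losing};
\node[l] at (0,-2.55) {1 winning\\16 losing};
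\node[l] at (2.6,-2.55) {2 winning\\8 losing};
\end{tikzpicture}
\caption{A deterministic game. Circles belong to $\ego$ and the diamond to $\env$. Winning actions lead to $s_\top$ and losing actions to $s_\bot$.}
\label{fig:game}
\end{figure}

In Fig.~\ref{fig:game}, $\ego$ either moves to $s_1$ or lets $\env$ choose between $s_3$ and $s_4$. It then takes one last action, which wins or loses. The game has the shape that~\cite[Fig.~5]{erci} uses to explain entropy matching.

Let $\ego$ toss a fair coin at $s_0$. In the last step, let it toss another fair coin to decide whether to win, and pick uniformly among the actions of that kind. At each of $s_1,s_3,s_4$, the numbers of winning and losing actions have product $16$, so the last step yields $1+\frac12\log_2 16=3$ bits. Thus $\ego$ guarantees success probability $\frac12$ and $4$ bits of entropy.

We will see that this guarantee forces all the coins to be fair. Now, rationality $\lambda$ gives a winning action $e^\lambda$ times the probability of a losing one. Fair coins therefore require $e^\lambda=4$ at $s_1$, $e^\lambda=1$ at $s_3$, and $e^\lambda=16$ at $s_4$. So $\ego$ must lower its rationality after one action of $\env$ and raise it after the other. The policies of~\cite{erci} keep it after one action and never lower it.

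\section{Problem Statement}\label{sec:problem}
We work in the setting of the completeness claim, the core ERCI problem of~\cite{erci}. There the horizon has been unrolled and the hard constraint has been enforced by pruning.

\subsection{Stochastic Games}
An SG has a finite set of states, with an initial state $\iota$ and two terminal states $s_\top$ and $s_\bot$. Every other state $s$ belongs to $\ego$ or to $\env$ and has a finite nonempty set of actions. Action $\alpha$ leads to a state drawn from a distribution $P(s,\alpha)$. Throughout, the transition graph is acyclic. The players need not alternate.\footnote{Inserting states with one action makes any game, including Fig.~\ref{fig:game}, alternate. This affects neither success probability nor entropy.}

A \emph{node} is a state or a pair $(s,\alpha)$, and the latter is called a \emph{chance node}. The successors of $s$ are the pairs $(s,\alpha)$. The successors of $(s,\alpha)$ are the states in the support of $P(s,\alpha)$. When a node $v$ is under discussion, $w$ ranges over its successors. Inductions run from the terminal states upward.

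A \emph{policy} of a player assigns a distribution over actions to each path that ends in one of that player's states. Play may start at any node.

\subsection{Control Improvisation}
Write $H(q)=-\sum_w q(w)\log q(w)$, with natural logarithms. A pair of policies induces a point $\pt{p,h}$. The \emph{performance} $p$ is the probability of reaching $s_\top$. The \emph{causal entropy} $h$ is the expected sum of $H(q)$ over the distributions $q$ that $\ego$ uses during the play.\footnote{This is the chain-rule form of causal entropy. The definition in~\cite{erci} conditions on past states and $\ego$-actions but not on $\env$-actions. It equals ours when $\env$ is deterministic and is at least ours otherwise. By~\eqref{eq:rec}, our worst case is attained by a deterministic $\env$, so the two definitions give the same guarantees.}

Points of $\mathbb R^2$ are compared coordinatewise by $\preceq$. An $\ego$-policy \emph{guarantees} $x$ if, against every $\env$-policy, the induced point is $\succeq x$.

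\begin{mdframed}
\textbf{Core ERCI.} Given a finite acyclic SG and thresholds $\mathbf p,\mathbf h$, find an $\ego$-policy that guarantees $\pt{\mathbf p,\mathbf h}$ from $\iota$, if there is one.
\end{mdframed}

\section{ERCI as Multi-Objective Optimization}\label{sec:geometry}

\subsection{Achievable Points}
Let $\Sol(v)\subseteq\mathbb R^2$ be the set of \emph{achievable} points, those that some $\ego$-policy guarantees from $v$. It is downward closed. A point of $\Sol(v)$ is \emph{Pareto-optimal} if it is $\preceq$-maximal.

An $\ego$-policy $\sigma$ from $v$ consists of freely chosen continuations $\sigma_w$ and, at an $\ego$-state, a distribution $q$ over successors. At a chance node, $q$ will always denote the given transition distribution. For a family of points $y=(y_w)_w$, put
\[
\Phi_v(q,y)=\sum_w q(w)\,y_w+
\begin{cases}
\pt{0,H(q)} & v\text{ an $\ego$-state},\\
\pt{0,0} & v\text{ a chance node}.
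\end{cases}
\]
Let $g_v(\sigma)$ consist of the worst-case performance and the worst-case entropy of $\sigma$, each minimized separately over $\env$-policies. It is $\pt{1,0}$ at $s_\top$ and $\pt{0,0}$ at $s_\bot$. Elsewhere, conditioning on the first step gives
\begin{equation}\label{eq:rec}
g_v(\sigma)=
\begin{cases}
\min_w g_w(\sigma_w) & v\text{ an $\env$-state},\\
\Phi_v\big(q,(g_w(\sigma_w))_w\big) & \text{otherwise},
\end{cases}
\end{equation}
with the minimum taken coordinatewise. Indeed, $\env$ chooses its continuation separately for each $w$, and a random first move only averages the outcomes of its actions. Since $\sigma$ guarantees $x$ exactly when $x\preceq g_v(\sigma)$,
\begin{equation}\label{eq:sets}
\Sol(v)=
\begin{cases}
\bigcap_w \Sol(w) & v\text{ an $\env$-state},\\
\{\Phi_v(q,y) : y_w\in\Sol(w)\} & \text{otherwise},
\end{cases}
\end{equation}
where $q$ is arbitrary at an $\ego$-state.

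The policies form a finite product of simplices, on which $g_v$ is continuous by~\eqref{eq:rec}. So $\Sol(v)$ is the downward closure of a compact set, and in particular it is closed. It is also convex, and mixing two different entropies gains entropy.

\begin{proposition}[Mixing]\label{prop:mix}
Let $x,x'\in\Sol(v)$, $0<t<1$ and $z=tx+(1-t)x'$. Then $z\in\Sol(v)$. If $x$ and $x'$ have different entropies, then $z+\pt{0,\varepsilon}\in\Sol(v)$ for some $\varepsilon>0$.
\end{proposition}

\subsection{Rationality}
For a \emph{rationality} $\lambda\in[0,\infty]$, define
\[
J_\lambda\pt{p,h}=h+\lambda p\quad(\lambda<\infty),\qquad J_\infty\pt{p,h}=p.
\]
The \emph{$\lambda$-order} compares points by $J_\lambda$, then by $p$, then by $h$. It is a total order that extends $\preceq$ and is preserved by sums and nonnegative multiples. Let
\[
x_\lambda(v)=\pt{p_\lambda(v),h_\lambda(v)}
\]
be the greatest point of $\Sol(v)$ in this order. It exists by compactness and is Pareto-optimal. Prop.~\ref{prop:bellman} below gives a backward recursion for these points.

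We say that $\mu\in[0,\infty]$ \emph{matches $h$ at $v$} if
\[
h_\mu(v)=\max\{h,\,h_\infty(v)\}.
\]
Thus the entropy is exactly $h$, unless more is available at maximal performance.

\begin{proposition}[Matching]\label{prop:match}
If $\pt{p,h}\in\Sol(v)$, then some $\mu$ matches $h$ at $v$, and $\pt{p,h}\preceq x_\mu(v)$ for every such $\mu$.
\end{proposition}

\section{Entropy Matching for SGs}\label{sec:sg}

\mypara{The Original Policies}
Given an initial rationality $\lambda$, the construction in~\cite[Sec.~VI]{erci} fixes a deterministic $\env$-policy that minimizes entropy, with ties broken by performance. On the resulting MDP, $\ego$ plays the softmax policy of rationality $\lambda$. If $\env$ deviates, $\ego$ raises the rationality to match the planned entropy.

In Fig.~\ref{fig:game}, such a policy plays at each $s_i$, $i\in\{1,3,4\}$, with some rationality $\lambda_i\in[0,\infty]$. That is, winning and losing actions have weights $1$ and $e^{-\lambda_i}$. Moreover, $\lambda_1=\lambda$, and
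\begin{enumerate}
\item[(a)] one of $\lambda_3,\lambda_4$ equals $\lambda_1$;
\item[(b)] both of $\lambda_3,\lambda_4$ are at least $\lambda_1$.
\end{enumerate}
The definition in~\cite{erci} is given in prose, so we rely only on these features, which are displayed in its Fig.~5. Each of (a) and (b) alone prevents completeness, however the distribution at $s_0$ is chosen.

\begin{proposition}\label{prop:counter}
In Fig.~\ref{fig:game}, the point $x^*=\pt{\frac12,\log 16}$ is achievable. There is a neighborhood of $x^*$ in which no point is guaranteed by a policy that plays with rationalities $\lambda_1,\lambda_3,\lambda_4$ satisfying (a) or (b).
\end{proposition}

In particular, the achievable points that are missed have positive area, so the failure is not confined to the Pareto front.

\begin{remark}
The sketch in~\cite{erci} compares an optimal policy with an entropy matching policy of equal entropy, inside the MDP of the entropy-minimizing adversary. It concludes from uniqueness in MDPs that they agree there. This requires the optimal policy to be Pareto-optimal in that MDP, which it need not be. The two MDPs of Fig.~\ref{fig:game} have $(6,12)$ and $(3,24)$ winning and losing paths. At performance $\frac12$, each allows $1+\frac12\log_2 72>4$ bits, whereas the game allows only $4$.
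\end{remark}

\mypara{The Corrected Policies}
At an $\ego$-state, define a distribution over successors by
\begin{equation}\label{eq:softmax}
q_\lambda(w)\propto e^{V_\lambda(w)},\qquad V_\lambda(w)=h_\lambda(w)+\lambda p_\lambda(w)
\end{equation}
for $\lambda<\infty$. For $\lambda=\infty$, let $q_\infty(w)\propto e^{h_\infty(w)}$ on the successors with the largest $p_\infty(w)$, and $q_\infty(w)=0$ on the others. At a chance node, $q_\lambda$ is the transition distribution.

\begin{mdframed}
\textbf{The policy $\sigma^\lambda$} stores a current rationality, initially $\lambda$. When the current rationality is $\mu$:
\begin{enumerate}
\item At an $\ego$-state, it draws its action from $q_\mu$.
\item When $\env$ moves from $v$ to $w$, it switches to a rationality that matches $h_\mu(v)$ at $w$.
\end{enumerate}
The rationality changes at no other time. In step 2 the policy keeps $\mu$ if $\mu$ matches, and otherwise makes any fixed choice among the matching values.
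\end{mdframed}

The correction lies in the point planned at an $\env$-state $v$. It is $x_\mu(v)$, where~\cite{erci} uses the point of the successor with the least entropy.

\mypara{Soundness and Completeness}
With this change, the conclusion of~\cite{erci} holds.

\begin{theorem}\label{thm:main}
In every finite acyclic SG, the corrected policies $\sigma^\lambda$, $\lambda\in[0,\infty]$, are well defined, and:
\begin{enumerate}
\item[(i)] from every node $v$, $\sigma^\lambda$ guarantees $x_\lambda(v)$;
\item[(ii)] every $\pt{\mathbf p,\mathbf h}\in\Sol(\iota)$ is guaranteed by some $\sigma^\lambda$, namely for any $\lambda$ that matches $\mathbf h$ at $\iota$.
\end{enumerate}
\end{theorem}

\mypara{Bellman Equations}
The curve $\lambda\mapsto x_\lambda(v)$ is determined by the curves of the successors of $v$. For $h\le h_0(v)$, let $f_v(h)=p_\mu(v)$, where $\mu$ matches $h$ at $v$. By Prop.~\ref{prop:match}, this is the largest $p$ with $\pt{p,h}\in\Sol(v)$.

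\begin{proposition}\label{prop:bellman}
At an $\ego$-state or a chance node,
\begin{equation}\label{eq:bellman}
x_\lambda(v)=\Phi_v\big(q_\lambda,(x_\lambda(w))_w\big).
\end{equation}
At an $\env$-state, $h_\lambda(v)$ is the largest maximizer of
\begin{equation}\label{eq:env}
h\mapsto J_\lambda\big\langle \min_w f_w(h),\,h\big\rangle,\qquad 0\le h\le\min_w h_0(w),
\end{equation}
and $p_\lambda(v)=\min_w f_w(h_\lambda(v))$. At every node, $h_\lambda(v)$ is continuous and nonincreasing in $\lambda$, and $f_v$ is concave, continuous and strictly decreasing on $[h_\infty(v),h_0(v)]$.
\end{proposition}

So the minimum $\min_w h_\lambda(w)$ of~\cite{erci} is replaced by a concave maximization in one variable.

\begin{example}
Take $\lambda=\log 4$ in Fig.~\ref{fig:game}. The original rule plans about $2.72$ bits at $s_2$, the entropy of $s_3$ at this rationality. Rule~\eqref{eq:env} plans $3$ bits, which is matched by rationality $0$ at $s_3$ and $\log 16$ at $s_4$. The resulting $\sigma^\lambda$ is the policy of Sec.~\ref{sec:example}.
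\end{example}

\mypara{When the Original Rule Suffices}
For an $\env$-state $v$ and a rationality $\lambda$, let $w^*$ be a successor that minimizes $h_\lambda(w)$, and then $p_\lambda(w)$. No correction is needed if $w^*$ is also worst for performance once entropies are matched.

\begin{proposition}\label{prop:agree}
Suppose that $p_\lambda(w^*)\le f_w(h_\lambda(w^*))$ for all $\env$-states $v$, all successors $w$ and all $\lambda$. Then $x_\lambda(v)=x_\lambda(w^*)$. The corrected policies keep their rationality after $w^*$ and never lower it. For $\lambda<\infty$, $q_\lambda$ is the softmax policy of the MDP in which $\env$ always selects $w^*$.
\end{proposition}

The hypothesis holds in every MDP, so Thm.~\ref{thm:main} includes the completeness of softmax policies for acyclic MDPs.

\section{Discussion and Related Work}\label{sec:related}

\subsection{Control Improvisation}
Reactive control improvisation was introduced for deterministic games by Fremont and Seshia~\cite{rci}. Gittis, Vin and Fremont~\cite{lqci} treat a non-reactive maximum-entropy variant by convex optimization.

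The closest work is~\cite{erci}. We take from it the problem, the indexing by rationality, the idea of replanning to match entropy, and the view of an $\env$-state as an intersection of achievable sets. The convexity in Prop.~\ref{prop:mix} is its Prop.~1, which we reprove with a strictness clause. Prop.~\ref{prop:bellman} recovers the continuity and strict decrease of the front asserted in its Prop.~2.

The strictness clause is what shortens the proof. The sketch in~\cite{erci} finds the matching rationality by an intermediate value argument, which requires knowing how the entropy of a replanning policy varies with $\lambda$. Here the matching rationality is the slope of a supporting line, and strictness shows that this slope determines the entropy.

Our results concern the exact policy class. We make no claim about the implementation in~\cite{erci}, and we do not transfer its approximation or run-time bounds to the corrected rule.

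\subsection{Additional Related Work}
The softmax equations for causal entropy are due to Ziebart and coauthors, see~\cite{ziebart}, and were applied to Boolean specifications in~\cite{specinf}. Deriving them from Gibbs' inequality is standard. Recursion~\eqref{eq:sets} is that of Chen et al.~\cite{chen} for multi-objective games, with an entropy term added. Carrying a promised value or an objective weight as memory is familiar from dynamic contracts~\cite{spear,marcet}.

Savas et al.~\cite{savas} add causal entropy to the payoff of a stochastic game and show that Markovian strategies suffice over a finite horizon. Their adversary attacks one weighted sum, whereas in ERCI it may attack either objective. For robust constrained MDPs, which also have two separate worst cases, Ganguly and Ghosh~\cite{ganguly} show that Markovian policies can be suboptimal, and add a budget to the state.

\section{Conclusion}
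Entropy matching is complete on finite acyclic stochastic games if the planned entropy is optimized against all actions of the environment together. Planning for the action of least entropy is not sufficient. An error and run-time analysis of the corrected recursion is left for future work.

\section{Proofs}\label{sec:proofs}
Subsections A and B form the whole proof of Thm.~\ref{thm:main}.

\subsection{Mixing and Matching}

\begin{proof}[Proof of Prop.~\ref{prop:mix}]
We use induction on $v$. At a terminal state, $\Sol(v)$ is a quadrant and both claims are immediate. At an $\env$-state, both claims pass to the finite intersection~\eqref{eq:sets}, with the least $\varepsilon$.

Otherwise, write $x=\Phi_v(q,y)$ and $x'=\Phi_v(q',y')$, and put
\[
\bar q=tq+(1-t)q',\quad
\bar y_w=\frac{t\,q(w)\,y_w+(1-t)\,q'(w)\,y'_w}{\bar q(w)},
\]
with $\bar y_w=y_w$ if $\bar q(w)=0$. By induction, $\bar y_w\in\Sol(w)$. Hence $\Sol(v)$ contains $\Phi_v(\bar q,\bar y)=z+\pt{0,\delta}$, where
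\[
\delta=H(\bar q)-tH(q)-(1-t)H(q').
\]
(At a chance node, $q=q'$ and $\delta=0$.) If $q\ne q'$, then $\delta>0$ by strict concavity of $H$, and both claims follow.

If $q=q'$, then $z=\Phi_v(q,\bar y)\in\Sol(v)$. If in addition $x$ and $x'$ have different entropies, so do $y_w$ and $y'_w$ for some $w$ with $q(w)>0$. By induction, we can raise the entropy of $\bar y_w=ty_w+(1-t)y'_w$ within $\Sol(w)$. This raises the entropy of $z$ within $\Sol(v)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:match}]
Pareto-optimal points of equal entropy coincide, so all matching $\mu$ give the same $x_\mu(v)$. It suffices to find one with $\pt{p,h}\preceq x_\mu(v)$. If $h\le h_\infty(v)$, take $\mu=\infty$.

Otherwise, increase $p$ until $x=\pt{p,h}$ lies on the boundary of the closed convex set $\Sol(v)$, and take a supporting line at $x$. Its outer normal is nonnegative because $\Sol(v)$ is downward closed. So $x$ maximizes some $J_\mu$ over $\Sol(v)$, and $\mu<\infty$ because $h>h_\infty(v)$.

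The midpoint of $x$ and $x_\mu(v)$ also maximizes $J_\mu$. If $h\neq h_\mu(v)$, Prop.~\ref{prop:mix} would let us raise its entropy and hence $J_\mu$, which is impossible. Thus $h=h_\mu(v)$, and $p\le p_\mu(v)$ since $x_\mu(v)$ is Pareto-optimal.
\end{proof}

\subsection{Completeness of the Corrected Policies}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
We show by induction on $v$, for all $\lambda$ at once, that $\sigma^\lambda$ is well defined from $v$ and satisfies (i). Terminal states are trivial.

Let $v$ be an $\env$-state. For each successor $w$ we have $x_\lambda(v)\in\Sol(w)$ by~\eqref{eq:sets}. By Prop.~\ref{prop:match}, the new rationality $\mu$ exists and satisfies $x_\lambda(v)\preceq x_\mu(w)$. By induction, the policy guarantees $x_\mu(w)$ from $w$. Hence it guarantees $x_\lambda(v)$ from $v$.

For any other $v$, it suffices by~\eqref{eq:rec} and induction to prove~\eqref{eq:bellman}. Write $x_\lambda(v)=\Phi_v(q,y)$ using~\eqref{eq:sets}. Replacing each $y_w$ by $x_\lambda(w)$ keeps this point in $\Sol(v)$ and does not decrease it in the $\lambda$-order. So we may assume $y_w=x_\lambda(w)$.

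It remains to show that $q=q_\lambda$ at an $\ego$-state. For $\lambda<\infty$, the distribution $q$ maximizes
\begin{align*}
J_\lambda\big(\Phi_v(q,y)\big)&=H(q)+\sum_w q(w)V_\lambda(w)\\
&=\log\sum_w e^{V_\lambda(w)}-\sum_w q(w)\log\frac{q(w)}{q_\lambda(w)}.
\end{align*}
By Gibbs' inequality, the last sum is nonnegative and vanishes only for $q=q_\lambda$. For $\lambda=\infty$, maximal performance means that $q$ is supported on the successors with the largest $p_\infty(w)$. Among such distributions $q$ maximizes $H(q)+\sum_w q(w)h_\infty(w)$, and the same identity gives $q=q_\infty$.

This proves (i). Part (ii) is (i) combined with Prop.~\ref{prop:match} at $\iota$.
\end{proof}

\subsection{Incompleteness of the Original Policies}

\begin{proof}[Proof of Prop.~\ref{prop:counter}]
Sec.~\ref{sec:example} gives a policy that guarantees $x^*$. In this proof we measure entropy in bits, so $x^*=\pt{\frac12,4}$. Let $B$ be the binary entropy function.

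Take any $\ego$-policy, with worst-case point $\pt{p,h}$. Let $u$ be its probability of moving to $s_2$, and $r_i$ its probability of winning from $s_i$. With $m$ winning and $n$ losing actions, a winning probability $r$ allows entropy at most $B(r)+r\log_2m+(1-r)\log_2n$. So the entropies at $s_1$, $s_3$ and $s_4$ are at most
\[
B(r_1)+3-2r_1,\quad B(r_3)+2,\quad B(r_4)+4-4r_4.
\]
Bound $h$ by the average over the two actions of $\env$. Letting $\env$ choose $s_4$ gives $p\le(1-u)r_1+ur_4$. Adding the bounds, the linear terms cancel:
\begin{align*}
h+2p\le{}&3+B(u)+(1-u)B(r_1)\\
&+\tfrac u2\big(B(r_3)+B(r_4)\big)\ \le\ 5.
\end{align*}
The value $5$ requires $u=r_1=r_3=r_4=\frac12$.

At rationality $\lambda_i$ we have $r_i=m/(m+ne^{-\lambda_i})$. So $h+2p=5$ requires
\[
\lambda_3=0,\qquad\lambda_1=\log4,\qquad\lambda_4=\log16,
\]
which violates both (a) and (b).

The parameters $(u,\lambda_1,\lambda_3,\lambda_4)\in[0,1]\times[0,\infty]^3$ that satisfy (a) or (b) form a compact set, on which $h+2p$ is continuous. Its maximum there is therefore some $c<5$. These policies guarantee no point of the open half-plane $h+2p>c$, which contains $x^*$.
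\end{proof}

\subsection{Bellman Equations and the Original Rule}

\begin{proof}[Proof of Prop.~\ref{prop:bellman}]
Equation~\eqref{eq:bellman} was shown above. At an $\env$-state, by~\eqref{eq:sets}, $\pt{p,h}\in\Sol(v)$ exactly when $h\le\min_wh_0(w)$ and $p\le\min_wf_w(h)$. The Pareto-optimal point $x_\lambda(v)$ meets the second bound with equality and has nonnegative entropy. So $h_\lambda(v)$ maximizes~\eqref{eq:env}. For $\lambda<\infty$ it is the only maximizer, by Prop.~\ref{prop:mix}. For $\lambda=\infty$ it is the largest, by the definition of the $\infty$-order.

Now fix any node and omit it from the notation. Let $\lambda<\mu$. If $\mu<\infty$, adding $J_\lambda(x_\lambda)\ge J_\lambda(x_\mu)$ and $J_\mu(x_\mu)\ge J_\mu(x_\lambda)$ gives $p_\lambda\le p_\mu$. If $\mu=\infty$, this holds by definition. Pareto optimality then gives $h_\lambda\ge h_\mu$. By Prop.~\ref{prop:match}, the monotone map $\lambda\mapsto h_\lambda$ is onto $[h_\infty,h_0]$, so it is continuous.

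On that interval, each $\pt{f(h),h}$ is some $x_\mu$ and hence Pareto-optimal, so $f$ is strictly decreasing. As $\Sol$ is convex and closed, $f$ is concave and upper semicontinuous on an interval, and therefore continuous.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:agree}]
The hypothesis puts $x_\lambda(w^*)$ in every $\Sol(w)$, hence in $\Sol(v)$. Since $\Sol(v)\subseteq\Sol(w^*)$, it follows that $x_\lambda(v)=x_\lambda(w^*)$.

After a move to $w$, the new rationality $\mu$ satisfies
\[
h_\mu(w)=\max\{h_\lambda(w^*),h_\infty(w)\}\le h_\lambda(w).
\]
If equality holds, as it does for $w=w^*$, then $\lambda$ matches and is kept. Otherwise $\mu>\lambda$ by Prop.~\ref{prop:bellman}.

Finally, let $\lambda<\infty$. Then $V_\lambda(s_\top)=\lambda$, $V_\lambda(s_\bot)=0$, and $V_\lambda(v)=V_\lambda(w^*)$ at $\env$-states. By the proof of Thm.~\ref{thm:main}, $V_\lambda(v)$ is the expectation of $V_\lambda(w)$ at chance nodes and equals $\log\sum_we^{V_\lambda(w)}$ at $\ego$-states. Together with~\eqref{eq:softmax}, these are the equations that define the softmax policy of the MDP in which $\env$ selects $w^*$.
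\end{proof}

\end{document}
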